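# Singular Optimal Processes in Multidimensional Control Problems with a Single Linear State Restriction

Claude

*Autonomous unpublished manuscript*

The sufficient conditions of Pickenhain and Tammer require a piecewise $C^1$ costate. We test this requirement on the integral of a constant positive definite quadratic form of the gradient under one linear state restriction. There the conditions become necessary once the multiplier is only required to be locally square integrable. We prove that, for $m\ge3$ independent variables, no exponent larger than 2 serves for all forms and all numbers of state variables. The optimal control can be unbounded for $m=3$, and the optimal state for $m=5$. For interior singularities these dimensions are the least possible.

Key words: *Multidimensional control problems, state restrictions, regularity of multipliers, obstacle problems for elliptic systems*

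AMS subject classification: 49 N 60, 49 K 20, 35 J 88

## 1. Introduction

Our subject is the following control problem on the open unit ball $\Omega\subset\mathbf R^m$, $m\ge2$:

(P) Minimize $J(x,u)=\frac12\int_\Omega\langle Au(t),u(t)\rangle\,dt$

under the *state equation* $\nabla x=u$, the single *state restriction* $c^{\mathsf T}x\ge0$, and the *boundary condition* $x=b$ on $\partial\Omega$.

Here $x\in W^{1,2}(\Omega,\mathbf R^n)$, $c\in\mathbf R^n\setminus\{0\}$, and $A$ is a constant symmetric positive definite operator on $\mathbf R^{n\times m}$. By strict convexity, (P) has at most one solution. We call $x$ *optimal* if $(x,\nabla x)$ solves (P) with $b=x|_{\partial\Omega}$.

S. Pickenhain and K. Tammer [15] gave sufficient conditions for strong local minimality in a much larger class of problems. For (P) their constraint qualification holds, and their matrix inequality [15, (16)] is satisfied by $Q^1=-\kappa t_1I$, $Q^2=\dots=Q^m=0$, with $\kappa>0$ small. What remains is the system

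$$p=A\nabla x,\qquad-\operatorname{div}p=\lambda c,\qquad\lambda\ge0,\qquad\lambda\,c^{\mathsf T}x=0,\tag{1}$$

with $x$ and $p$ continuous and piecewise $C^1$. In particular, $\lambda$ has to be bounded. We ask how far this regularity must be given up to make the conditions necessary.

Locally bounded multipliers are the rule for $m=1$ (W. W. Hager [8]), for $n=1$ (J. Frehse [3]), and for continuous minimizers of the Dirichlet integral under a smooth restriction [2, 14]. For general systems, difference quotients give $W^{2,2}_{\rm loc}$ estimates [4, 11]. M. Fuchs [5] obtains continuity under a half-space restriction by potential theory. We know that paper only from its abstract, which does not list the hypotheses on the system. Our example for $m=5$ shows that positive definiteness alone is not enough.

For $m\in\{3,4,5\}$ and every non-integer $\gamma\in(2-\frac m2,3-\frac m2)$, we construct a problem (P) whose solution is homogeneous of degree $\gamma$ and has a non-zero multiplier. The lower endpoint is exactly the one imposed by the $W^{2,2}$ estimate. The dimensions 3 and 5 also occur in the singular minimizers of V. Šverák and X. Yan [18], where the cause is a non-quadratic integrand. In (P) the only nonlinearity is one sign condition, and we know of no published example of this kind.

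As in [18], the integrand is fitted to the solution. We need functions $v,\lambda\ge0$ with $v\lambda=0$ whose Fourier transforms have a positive quotient. Interlaced wave trains make the product of the transforms positive *on average*. Interactions between different trains then make the quotient positive *pointwise*, while changing $v$ essentially only where the restriction is inactive. The last step was suggested by the realization of nonlocal energies with composites [1].

## 2. Optimality conditions with a square integrable multiplier

The following positive result uses standard methods (compare [4, 10, 11]). We include it because the examples are measured against it.

**Assertion 1:** *Let $x\in W^{1,2}(\Omega,\mathbf R^n)$ and $c^{\mathsf T}x\ge0$. If* (1) *holds with $\lambda\in L^2_{\rm loc}$, then $x$ is optimal. If $x$ is optimal, then* (1) *holds with $x\in W^{2,q}_{\rm loc}$ and $\lambda\in L^q_{\rm loc}$ for some $q=q(A)>2$. In particular, $\nabla x$ is then continuous in $\Omega$ for $m=2$, and $x$ is continuous in $\Omega$ for $m\le4$.*

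**Proof:** Let (1) hold and let $\tilde x$ be a competitor. By Hardy's inequality there are cutoffs $\chi_j\ge0$ with $\chi_j(\tilde x-x)\to\tilde x-x$ in $W^{1,2}$. Since

$$\int\langle A\nabla x,\nabla(\chi_j(\tilde x-x))\rangle=\int\chi_j\lambda\,c^{\mathsf T}\tilde x\ge0,$$

convexity shows that $x$ is optimal.

Conversely, let $x$ be optimal. Variations $\varphi$ with $c^{\mathsf T}\varphi\ge0$ give $-\operatorname{div}A\nabla x=\lambda c$ with a distribution $\lambda\ge0$. Let $\chi$ be a cutoff and $\Delta_h$ the difference quotient in $t_\alpha$. For small $s>0$, the values of $x+s\Delta_{-h}(\chi^2\Delta_hx)$ are convex combinations of values of $x$. This variation yields $x\in W^{2,2}_{\rm loc}$ and

$$\int\langle A\nabla z,\nabla(\chi^2z)\rangle\le0\qquad\text{for }z=x_{t_\alpha}.$$

Thus $|\lambda c|\le C|\nabla^2x|$. The variations $\pm\chi x$ give $\lambda c^{\mathsf T}x=0$, and therefore $\lambda c^{\mathsf T}z=0$ a.e. For constant $z_0$ it follows that

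$$\int\langle A\nabla z,\nabla(\chi^2z_0)\rangle=\int\lambda c^{\mathsf T}(z-z_0)\,(\chi^2)_{t_\alpha}.$$

Subtracting and summing over $\alpha$, we obtain $\int\chi^2|\nabla^2x|^2\le C\int|\nabla\chi|^2|\nabla x-F|^2$ for every constant matrix $F$. The Sobolev–Poincaré inequality and Gehring's lemma [6, Ch. V] give the exponent $q>2$. ∎

## 3. Reduction to a scalar problem on the sphere

In Sections 3 to 5 we fix

$$m\in\{3,4,5\},\qquad\gamma\notin\mathbf Z,\qquad\delta:=\gamma+\tfrac m2-2\in(0,1).\tag{2}$$

Note that $\gamma>-1$. Let $\Sigma=\partial\Omega$, and let $H^s$, with norm $\|\cdot\|_s$, be the Sobolev space of *even* distributions on $\Sigma$.

We recall some facts from [9, Sections 3.2 and 7.1] and [7]. For $\beta\notin\mathbf Z$, a distribution $f$ on $\Sigma$ has a unique extension to $\mathbf R^m$ that is homogeneous of degree $\beta$. Its Fourier transform, taken with the kernel $e^{-\mathrm ik\cdot t}$, is homogeneous of degree $-m-\beta$. We denote the restriction of this transform to $\Sigma$ by $\mathcal F_\beta f$. On spherical harmonics of even degree $j$, the operator $\mathcal F_\beta$ has the non-zero eigenvalue

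$$(-1)^{j/2}2^{\beta+m}\pi^{m/2}\frac{\Gamma((j+m+\beta)/2)}{\Gamma((j-\beta)/2)}=(-1)^{j/2}(2\pi)^{m/2}j^{\beta+m/2}\bigl(1+O(1/j)\bigr).\tag{3}$$

On even functions $\mathcal F_\beta^{-1}=(2\pi)^{-m}\mathcal F_{-m-\beta}$. For smooth even $f$ we have

$$\mathcal F_\beta f(\theta)=c_\beta\int_\Sigma|\theta\cdot\omega|^{-m-\beta}f(\omega)\,d\omega,\qquad c_\beta\ne0,\tag{4}$$

provided that $\beta<1-m$ or that $f$ vanishes near $\theta^\perp$. For a smooth even function $a$ on $\Sigma$ put

$$T_av=\mathcal F_{\gamma-2}^{-1}(a\,\mathcal F_\gamma v).$$

**Assertion 2:** *Let $a$ be an even polynomial that is positive on $\Sigma$. Then there are $n$, $A$, $c$ as in* (P) *with the following property. For each $v\in H^1$ there is a function $x$, homogeneous of degree $\gamma$ and with components in $H^1$ on $\Sigma$, such that $c^{\mathsf T}x=v$ and $-\operatorname{div}A\nabla x=(T_av)\,c$ on $\Sigma$.*

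**Proof:** We begin with an argument of B. Reznick [16]. The integral operator on $\Sigma$ with kernel $(\theta\cdot\omega)^{2d+2}$, normalized to preserve constants, maps the even polynomials of degree at most $\deg a$ to themselves. On this space it tends to the identity as $d\to\infty$. For a large even $d$ we therefore have

$$a(\theta)=\int_\Sigma(\theta\cdot\omega)^{2d+2}a_d(\omega)\,d\omega\qquad\text{with }a_d>0.$$

We may also assume that $a$ is the restriction of a form $\tilde a$ of degree $d+2$.

Let $M_d(k)\in\mathbf R^n$ be the vector of all monomials of degree $d$. Define a vector $c$, a positive definite matrix $B$ and a linear map $F$ by

$$c^{\mathsf T}M_d(k)=|k|^d,\qquad FM_{d+1}(k)=M_d(k)k^{\mathsf T},$$

$$M_{d+1}(k)^{\mathsf T}BM_{d+1}(k')=\int_\Sigma(k\cdot\omega)^{d+1}(k'\cdot\omega)^{d+1}a_d(\omega)\,d\omega.$$

We construct a linear map $G$ with values in $\mathbf R^{n\times m}$ such that

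$$(GM_{d+1}(k))\,k=\tilde a(k)c,\qquad F^{\mathsf T}G=B.\tag{5}$$

The map given by $G_0M_{d+1}(k)=c\,\nabla\tilde a(k)^{\mathsf T}/(d+2)$ satisfies the first equation. Hence the polynomial $M_{d+1}(k)^{\mathsf T}(B-F^{\mathsf T}G_0)M_{d+1}(k')$ vanishes for $k=k'$. Two monomials of equal bidegree that agree for $k=k'$ are congruent modulo the minors $k_\alpha k'_\beta-k_\beta k'_\alpha$. So this polynomial equals $\sum C_{\alpha\beta}(k,k')k_\alpha k'_\beta$, with $C_{\alpha\beta}=-C_{\beta\alpha}$ of bidegree $(d,d)$. Define $G_1$ by requiring that the row $M_d(k)^{\mathsf T}(G_1M_{d+1}(k'))$ have the entries $\sum_\beta C_{\alpha\beta}k'_\beta$. Then $G=G_0+G_1$ satisfies (5).

Let $A$ be the sum of $GB^{-1}G^{\mathsf T}$ and the orthogonal projection onto $(\operatorname{ran}F)^\perp$. Since $G^{\mathsf T}F=B$, the operator $A$ is positive definite and $AF=G$. Consequently $\bigl(A(M_d(k)k^{\mathsf T})\bigr)k=\tilde a(k)c$. Fourier transformation shows that $x=\mathcal F_\gamma^{-1}(M_d\,\mathcal F_\gamma v)$ has the required properties. ∎

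Let $\varepsilon\to0$ be a parameter. A family of numbers is *moderate* if it is $O(\varepsilon^{-N})$ for some $N$, and *negligible* if it is $O(\varepsilon^N)$ for all $N$. A family of smooth functions is moderate if each of its $C^K$ norms is.

**Definition 1:** An *approximate solution* is a moderate family of smooth even functions $v,\lambda,a$ on $\Sigma$ such that, with $\hat v=\mathcal F_\gamma v$ and $\hat\lambda=\mathcal F_{\gamma-2}\lambda$:

1. $v\ge0$, $\lambda\ge0$, $v\lambda=0$, and $a\ge a_0$ with $a_0>0$ independent of $\varepsilon$;
2. $\sup|a\hat v-\hat\lambda|$ is negligible;
3. $\int_\Sigma|\hat\lambda|^{-1/2}$ is moderate.

**Assertion 3:** *If an approximate solution exists, then there are an even polynomial $a^*$, positive on $\Sigma$, and a function $v^*\in H^1\setminus\{0\}$ with*

$$v^*\ge0,\qquad T_{a^*}v^*\ge0,\qquad\langle T_{a^*}v^*,v^*\rangle=0.\tag{6}$$

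**Proof:** Put $D=(1-\Delta_\Sigma)^{1/2}$. Powers of $D$ are pseudodifferential operators [17], so $D^{-1-\delta}aD^{1+\delta}-a$ has order $-1$ for every smooth even $a$. By the closed graph theorem, its norm from $H^{-1}$ to $H^0$ is at most $C\|a\|_{C^K}$, with $C$ and $K$ fixed.

For $h\in H^1$, let $z$ arise from $Dh$ by multiplying its component of degree $j$ by $(-1)^{j/2}$. By (3),

$$\mathcal F_\gamma h=(2\pi)^{m/2}D^{1+\delta}(z+z_1),\qquad\mathcal F_{\gamma-2}^{-1}h=(2\pi)^{-m/2}D^{-1-\delta}(z+z_2),$$

where $\|z_1\|_0+\|z_2\|_0\le C\|h\|_0$. Since the operators $\mathcal F_\beta$ are symmetric, it follows that

$$\|T_ah\|_{-1}\le C\|a\|_{C^K}\|h\|_1,\qquad\langle T_ah,h\rangle\ge(\min a)\|h\|_1^2-C\|a\|_{C^K}\|h\|_1\|h\|_0.\tag{7}$$

Now take an approximate solution. Let $\pi_N$ be the projection onto harmonics of degree at most $N$. By (7) there are moderate numbers $N$ and $\Theta$ with

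$$\langle T_ah+\Theta\pi_Nh,h\rangle\ge\tfrac12a_0\|h\|_1^2.$$

We produce the term $\Theta\pi_Nh$ by varying the symbol. For $\kappa>0$ put

$$g=\frac{a\hat\lambda}{\hat\lambda^2+\kappa^2},\qquad a[h]=\Theta\,g\,\mathcal F_{\gamma-2}\pi_Nh.$$

Then

$$T_{a[h]}v-\Theta\pi_Nh=\Theta\,\mathcal F_{\gamma-2}^{-1}\bigl((g\hat v-1)\mathcal F_{\gamma-2}\pi_Nh\bigr),$$

$$\|g\hat v-1\|_0\le\kappa^{1/4}\Bigl(\int|\hat\lambda|^{-1/2}\Bigr)^{1/2}+\kappa^{-1}\|a\hat v-\hat\lambda\|_0.$$

Let $\kappa$ be a sufficiently high fixed power of $\varepsilon$. Then $g$ is moderate, $\|g\hat v-1\|_0\to0$, and the operator $\mathcal Lh=T_ah+T_{a[h]}v$ satisfies $\langle\mathcal Lh,h\rangle\ge\frac13a_0\|h\|_1^2$ for small $\varepsilon$.

Replace $a$ and $g$ by even polynomials, with errors that are negligible in $C^K$. Coercivity persists with the constant $a_0/4$, and $a[h]$ is now a polynomial for every $h$.

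By the Lions–Stampacchia theorem [13], for each $r\in H^{-1}$ there is a unique $h=\Psi(r)\in H^1$ with

$$v+h\ge0,\qquad\langle\lambda+\mathcal Lh+r,\ \varphi-v-h\rangle\ge0\quad\text{for all }0\le\varphi\in H^1.$$

The map $\Psi$ has Lipschitz constant $4/a_0$, and $\Psi(0)=0$ by property 1. Put

$$\mathcal R(h)=T_av-\lambda+T_{a[h]}h.$$

The constant term is negligible in $H^{-1}$, and the quadratic term comes from a bilinear map of moderate norm. For small $\varepsilon$, the map $\Psi\circ\mathcal R$ is therefore a contraction of a ball of negligible radius about $0$. Let $h$ be its fixed point, and set $a^*=a+a[h]$ and $v^*=v+h$.

Then $a^*>0$ and $T_{a^*}v^*=\lambda+\mathcal Lh+\mathcal R(h)$, which gives (6). Finally, $\langle\mathcal F_\gamma v^*,g\rangle\to|\Sigma|$ if $K\ge3$, as we may assume. Hence $v^*\ne0$. ∎

## 4. Auxiliary results on sums of periodic functions

Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, and write $\langle X\rangle$ for the mean of a function on $\mathbf T^L$. We call $X$ *additive* if $X(y)=X_0+\sum_{i=1}^LX_i(y_i)$, where we normalize $\langle X_i\rangle=0$ for $i\ge1$. The orthogonal projection $\Pi$ onto additive functions is bounded in the maximum norm. It removes the Fourier modes $\mathbf j\in\mathbf Z^L$ with at least two non-zero entries, which we call *mixed*.

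**Assertion 4:** *Let $\eta\in C^\infty(\mathbf T)$ be real and non-zero with mean zero. There is a constant $C_0$ with the following property. Let $Y(y)=\sum g_i\eta(y_i)$, where $g_i>0$ and $\sum g_i\ge C_0\max g_i$. Then every continuous additive $X$ with $\langle XY\rangle\ge0$ is a uniform limit of functions $\Pi(wY)$ with smooth $w\ge0$.*

**Proof:** A continuous linear functional on the additive functions is given by a measure $\phi=\sum\phi_i$. Here $\phi_i$ is a signed measure in $y_i$ times Haar measure in the other variables. If the functional is non-negative on all $\Pi(wY)$ with $w\ge0$, then $Y\phi\ge0$. By the Hahn–Banach theorem, it suffices to deduce that $\phi$ is a non-negative multiple of $Y$.

By Sard's theorem there are $s_0,\kappa>0$ and intervals $J_\pm$ that $\eta$ maps diffeomorphically onto $(\pm s_0-\kappa,\pm s_0+\kappa)$. Choose signs with $|\sum\pm g_i|\le\max g_i$, and let $J_i=J_\pm$ accordingly. Take $C_0\ge3$ with $\kappa(C_0-1)>2s_0+\max|\eta|$. Then $L\ge3$, and the following holds:

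(∗) For each $i$ and each $y_i\in\mathbf T$, the function $Y$ takes both signs as the other variables $y_l$ range over the intervals $J_l$.

The singular parts of the $\phi_i$ are mutually singular. Each of them therefore has a non-negative product with $Y$, and so vanishes by (∗). Thus $\phi=\sum\phi_i(y_i)$ with $\phi_i\in L^1(\mathbf T)$.

Suppose that $Y(y)=0$, that $\nabla Y(y)\ne0$, and that each $y_i$ is a Lebesgue point of $\phi_i$. The sets $\{Y>0\}$ and $\{Y<0\}$ have density $\frac12$ at $y$, so

$$\phi(y)=0.\tag{8}$$

On $J_i$ write $\phi_i=F_i(s_i)$, where $s_i=g_i\eta(y_i)$ ranges over an open interval $I_i$. By (8), $\sum F_i(s_i)=0$ almost everywhere on $\{s\in\prod I_i:\sum s_i=0\}$. By (∗), this set projects onto each $I_i$. Applying $(\partial_i-\partial_l)(\partial_i-\partial_{l'})$ in the sense of distributions, with three distinct indices, gives $F_i''=0$. Applying $\partial_i-\partial_l$ shows that all $F_i$ have the same slope $\mu$.

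So $\phi_i-\mu g_i\eta$ is constant on $J_i$, and these constants have sum zero. For any Lebesgue point $y_i\in\mathbf T$ of $\phi_i$, (∗) provides a zero of $Y$ whose other coordinates lie in the intervals $J_l$. By (8), $\phi_i-\mu g_i\eta$ takes the same constant value at $y_i$. Hence $\phi=\mu Y$, and $\mu\ge0$. ∎

The remaining error can be removed by a formula.

**Assertion 5:** *Let $Y$ and $R$ be continuous and additive. Put $\sigma_i=\langle Y_i^2\rangle$ and $\sigma=\sum_{i\ge1}\sigma_i$. Assume that $\sigma>0$ and $\sigma_i\le\sigma/3$ for $i=1,\dots,L$. Then $\Pi(wY)=R$ for*

$$w=w_0Y+\sum_{i\ne l}G_iY_l\qquad(1\le i,l\le L),\tag{9}$$

*where $w_0=R_0/\langle Y^2\rangle$, $R'=R-w_0\Pi(Y^2)$, and the numbers $z_i$ and functions $G_i$ are defined by*

$$(\sigma-\sigma_i)z_i+\sigma_i\sum_{l\ne i}z_l=\langle R_i'Y_i\rangle,\qquad(\sigma-\sigma_i)G_i=R_i'-Y_i\sum_{l\ne i}z_l.$$

*The system for $z$ has determinant at least $(\sigma/3)^L$. If $Y$ and $R$ do not depend on $y_i$, neither does $w$.*

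**Proof:** The determinant equals $\bigl(1+\sum\sigma_i/(\sigma-2\sigma_i)\bigr)\prod(\sigma-2\sigma_i)$. We have $\langle R'\rangle=\langle G_i\rangle=0$ and $\langle G_iY_i\rangle=z_i$. Hence $\Pi(G_iY_lY)=\sigma_lG_i+z_iY_l$ for $i\ne l$, and these terms add up to $R'$. If $Y_i=R_i=0$, then $R'_i=G_i=0$. ∎

## 5. Construction of approximate solutions

Let $\rho\to0$. A family of smooth even functions on $\Sigma$ is *slow* if, for each $j\ge0$, its derivatives of order $j$ are $O(\rho^{-j})$, uniformly in any further parameters. For functions on $\Sigma\times\mathbf T^L$ we require this of every $y$-derivative. Phases are real, even and homogeneous of degree 0.

**Assertion 6:** *Let $f$ be slow and $|\tau|\ge\rho^{-4}$. Let $\phi$ be a phase such that, for each $j\ge0$, the derivatives of order $j$ of $\nabla\phi$ are $O(\rho^{-j})$ on $\operatorname{supp}f$.*

(i) *If $\omega\in\Sigma$ and $\operatorname{dist}(\nabla\phi,\mathbf R\omega)\ge\rho$ on $\operatorname{supp}f$, then $\mathcal F_\beta(fe^{\mathrm i\tau\phi})(\omega)=O(|\tau|^{-N})$ for all $N$ and all $\beta\notin\mathbf Z$, uniformly in $\omega$.*

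(ii) *If $|\nabla\phi|$ is uniformly bounded below on $\operatorname{supp}f$, then $\sup|\mathcal F_\gamma^{-1}(fe^{\mathrm i\tau\phi})|=O(|\tau|^{-\kappa_0})$, where $\kappa_0>0$ depends only on $\gamma$.*

**Proof:** (i) Extend $f$ with degree $\beta$. Let $W_0$ be the component of $\nabla\phi$ orthogonal to $\omega$, and put $W=W_0/|W_0|^2$. Since $\omega\cdot W=0$, the Fourier transform of $\operatorname{div}(fe^{\mathrm i\tau\phi}W)$ vanishes at $\omega$. We may therefore replace $f$ by $\mathrm i\tau^{-1}\operatorname{div}(fW)$.

The derivatives of order $j$ of $W$ are $O(\rho^{-1-2j})$, so each repetition gains a factor $(|\tau|\rho^3)^{-1}\le|\tau|^{-1/4}$. By (3) and Sobolev embedding, $\mathcal F_\beta$ loses only a fixed number of derivatives. This costs a fixed power of $|\tau|$.

(ii) By (4), the kernel of $\mathcal F_\gamma^{-1}$ is a multiple of $|\theta\cdot\omega|^\gamma$. Split it smoothly at $|\theta\cdot\omega|\approx s$. The inner part contributes $O(s^{1+\gamma})$. After one integration by parts, the outer part contributes $O(s^{-2}(|\tau|\rho)^{-1})$. Take $s=|\tau|^{-1/4}$. ∎

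Fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac32,\frac32]$. Put $\psi(s)=\prod\chi(s_\alpha)$ for $s\in\mathbf R^{m-2}$. For $\beta\in\{\gamma,\gamma-2\}$, let $E_{\beta,\tau}$ be the even function, homogeneous of degree $\beta$, with

$$E_{\beta,\tau}(1,z,s)=\chi(z)\,\psi(s/\rho)\exp\Bigl(\mathrm i\tau\Bigl(z+\frac{|s|^2}{2\rho}\Bigr)\Bigr).$$

Write $k=(k_1,k_2,k')$ and $\nu=\pi(m-2)/4$, and put

$$\mathcal U=\{k:|k|_\infty<4|k_2|\},\qquad\phi(k)=-\frac{k_1}{k_2}-\frac{\rho|k'|^2}{2k_2^2},\qquad f_\beta(k)=|k_2|^{-m-\beta}\chi\Bigl(\frac{k_1}{k_2}\Bigr)\psi\Bigl(\frac{k'}{k_2}\Bigr).$$

**Assertion 7:** *For $|\tau|\ge\rho^{-4}$ and every $N$ we have, uniformly on $\Sigma$,*

$$\mathcal F_\beta E_{\beta,\tau}=(2\pi)^{m/2}\rho^{m/2-1}|\tau|^{\beta+m/2}e^{\mathrm i\nu\operatorname{sgn}\tau}f_{\beta,\tau}\,e^{\mathrm i\tau\phi}+O(|\tau|^{-N}).$$

*The amplitudes $f_{\beta,\tau}=\overline{f_{\beta,-\tau}}$ are even and homogeneous of degree $-m-\beta$. On $\Sigma$ they are supported in a fixed compact subset of $\mathcal U$, and they converge to $f_\beta$ in $C^\infty$ as $\rho\to0$, uniformly in $\tau$.*

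**Proof:** The gradient of the phase of $E_{\beta,\tau}$ is parallel to $(-z-|s|^2/\rho,\,1,\,s/\rho)$. By Assertion 6(i), the transform is $O(|\tau|^{-N})$ where $|k|_\infty\ge3|k_2|$. After inserting a fixed cutoff, it remains to compute it for $k_2=1$ and bounded $k$.

Substitute $t=\sigma(1,z,s)$ in the Fourier integral and integrate first over $(z,s)$. The remaining integral over $\sigma$ converges absolutely, and this order of integration is justified by truncation in $t_1$. Rescaling $s$ and completing the square, we obtain

$$2\pi\rho^{m-2}|\tau|^{\beta+m-1}e^{\mathrm i\tau\phi(k)}\int\psi(k'+s)\,\chi_\tau\bigl(-k_1-\rho k'\cdot(k'+s)\bigr)\,e^{\mathrm i\rho\tau|s|^2/2}\,ds,$$

where

$$\chi_\tau(z)=\frac1{2\pi}\int|1+\sigma/\tau|^{\beta+m-1}\hat\chi(\sigma)e^{\mathrm i\sigma z}\,d\sigma.$$

Since $\beta+m-1>0$, the functions $\chi_\tau$ converge to $\chi$ uniformly with all derivatives. Now apply stationary phase [9, Lemma 7.7.3], with the large parameter $\rho|\tau|$, to the integral over $s$ and to its $k$-derivatives. ∎

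**Assertion 8:** *Under assumption* (2), *an approximate solution exists.*

**Proof:** *Step 1: Profiles.* Choose non-zero smooth functions $V,\Lambda\ge0$ on $\mathbf T$ with disjoint supports and Fourier coefficients $V_j,\Lambda_j$. Define the real functions

$$\zeta(y)=\sum_{j\ne0}|j|^{2+\delta}e^{\mathrm i\nu\operatorname{sgn}j}V_je^{\mathrm ijy},\qquad\eta(y)=\sum_{j\ne0}|j|^{\delta}e^{\mathrm i\nu\operatorname{sgn}j}\Lambda_je^{\mathrm ijy}.$$

Away from $2\pi\mathbf Z$, Poisson's formula gives

$$\sum_j|j|^se^{\mathrm ijy}=-2\Gamma(1+s)\sin\frac{\pi s}2\sum_j|y+2\pi j|^{-1-s}.$$

This is positive for $s=2+2\delta\in(2,4)$. Therefore

$$\langle\zeta\eta\rangle=\sum_j|j|^{2+2\delta}V_j\overline{\Lambda_j}>0.\tag{10}$$

*Step 2: Geometry.* Let $\mathcal C_0$ be the union of the lines $\mathbf R(e_1+ze_2)$ with $|z|\le4$. Let $Z$ be the cyclic permutation $Ze_\alpha=e_{\alpha+1}$. Because $m\ge3$, the $m$ cones $Z^\alpha\mathcal C_0$ meet pairwise only at the origin.

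Given $L_0$, let $R_1,\dots,R_L$, with $L=mL_0$, be the maps

$$t\mapsto Z^\alpha(t+j\kappa t_1e_3)\qquad(1\le\alpha\le m,\ 1\le j\le L_0).$$

Choose $0<\kappa\le1/(2L_0)$ so small that the cones $\mathcal C_i=R_i\mathcal C_0$ still meet pairwise only at the origin. Put

$$\mathcal C=\bigcup_{i=1}^L\mathcal C_i,\qquad\mathcal U_i=\Sigma\cap R_i^{-\mathsf T}\mathcal U,\qquad\phi_i=\phi\circ R_i^{\mathsf T},\qquad\tilde g_i=f_\gamma\circ R_i^{\mathsf T},\qquad g_i=f_{\gamma-2}\circ R_i^{\mathsf T}.$$

On $\Sigma$, the functions $g_i$ and $\tilde g_i$ are non-negative, have the same zeros, and are bounded independently of $L_0$. Looking at a largest coordinate of $\theta\in\Sigma$ shows that $g_i(\theta)\ge1$ for at least $L_0$ indices. We fix $L_0$ so large that

$$\sum g_i\ge C_0\max g_i,\qquad\sum g_i^2\ge4\max g_i^2\qquad\text{on }\Sigma,\tag{11}$$

with $C_0$ from Assertion 4.

On $\overline{\mathcal U_i}$ we have $\nabla\phi_i=d_i+O(\rho)$, where $d_i(\theta)\in\mathcal C_i\setminus\{0\}$ does not depend on $\rho$. The plane $\operatorname{span}\mathcal C_i$ meets $\theta^\perp$ exactly in the line $\mathbf Rd_i(\theta)$. For $l\ne i$, the vector $d_l(\theta)$ lies in $\theta^\perp$ but not on this line. By compactness there is $c_0>0$ with

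$$\operatorname{dist}(d_l,\operatorname{span}\mathcal C_i)\ge c_0\ \text{ on }\overline{\mathcal U_i}\cap\overline{\mathcal U_l},\qquad\operatorname{dist}(d_i,\mathcal C_l)\ge c_0\ \text{ on }\overline{\mathcal U_i}\qquad(l\ne i).\tag{12}$$

*Step 3: Wave trains.* With a large constant $N_0$, to be fixed below, put

$$\rho=\varepsilon^{L+1},\qquad\tau_i=\varepsilon^{-N_0-i},\qquad\mu=\tau_1^{-\kappa_0/2},$$

$$v_i=\frac{\rho^{1-m/2}}{(2\pi)^{m/2}\tau_i^{2+\delta}}\sum_jV_j\,E_{\gamma,j\tau_i}\circ R_i^{-1},\qquad\lambda_i=\frac{\rho^{1-m/2}}{(2\pi)^{m/2}\tau_i^{\delta}}\sum_j\Lambda_j\,E_{\gamma-2,j\tau_i}\circ R_i^{-1}.$$

These are non-negative amplitudes times $V$ and $\Lambda$, evaluated at the same phase. Hence $v_i,\lambda_i\ge0$ and $v_i\lambda_i=0$. On $\Sigma$ they are supported within a distance $C_1\rho$ of $\mathcal C_i$, for some $C_1\ge1$. For small $\varepsilon$, different trains therefore have disjoint supports.

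Choose a slow function $0\le\chi_0\le1$ that vanishes within the distance $C_1\rho$ of $\mathcal C$ and equals 1 beyond the distance $2C_1\rho$.

Let $\omega_\alpha\in\mathcal C$ be the unit vector in the direction $Z^\alpha(e_1+3e_2+\kappa e_3)$. These $m$ vectors form a basis and stay away from the supports of the trains. Let $\psi_\alpha\ge0$ be slow bumps of height 1 and radius $\rho$ about $\pm\omega_\alpha$. Put

$$v^0=\sum v_i+\mu\chi_0,\qquad\lambda=\sum\lambda_i+\mu\sum s_\alpha\psi_\alpha,\qquad s\in[0,1]^m.$$

Then $v^0\lambda=\chi_0\lambda=0$. By (4), $\max_\alpha|\mathcal F_{\gamma-2}\psi_\alpha|\ge\rho^{m-1}/C$ on $\Sigma$. Hence

$$\int_{[0,1]^m}\int_\Sigma|\hat\lambda|^{-1/2}\,d\theta\,ds\le C(\mu\rho^{m-1})^{-1/2},$$

and we can fix $s=s(\varepsilon)$ so that property 3 of Definition 1 holds.

Let $X_0$ and $Y_0$ be the transforms of the non-oscillating parts of $v^0$ and $\lambda$, that is, of the terms with $j=0$ or with the factor $\mu$. These parts are slow functions multiplied by at most $\rho^{1-m/2}\tau_1^{-\min(\delta,\kappa_0/2)}$. The transforms lose a fixed number of derivatives. We can therefore fix $N_0$ so large that $X_0/\rho$ and $Y_0/\rho$ are slow and $\tau_1\ge\rho^{-4}$.

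Write $\Phi=(\tau_1\phi_1,\dots,\tau_L\phi_L)$. By Assertion 7, up to uniformly negligible errors,

$$\mathcal F_\gamma v^0(\theta)=X(\theta,\Phi(\theta)),\qquad\hat\lambda(\theta)=Y(\theta,\Phi(\theta)).\tag{13}$$

Here $X$ and $Y$ are real slow functions, additive in $y$, with means $X_0$ and $Y_0$. They converge uniformly to

$$X^*=\sum\tilde g_i(\theta)\zeta(y_i),\qquad Y^*=\sum g_i(\theta)\eta(y_i).$$

They are also *localized*: they do not depend on $y_i$ when $\theta$ lies outside a fixed compact subset of $\mathcal U_i$. The compositions in (13) are thus defined and smooth on all of $\Sigma$.

*Step 4: The symbol.* By (10) there is $c_1>0$ with $\langle(X^*-2c_1Y^*)Y^*\rangle\ge0$ on $\Sigma$. At each $\theta$, apply Assertion 4 to $X^*-2c_1Y^*$, using only the variables with $g_i(\theta)>0$. Combine the results by an even partition of unity and add $2c_1$. This gives a smooth localized function $w^*\ge2c_1$, independent of $\varepsilon$, with $\sup|X^*-\Pi(w^*Y^*)|$ as small as we please.

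By (11), Assertion 5 applies to $Y$ for small $\varepsilon$. The map $R\mapsto w$ in (9) is bounded in the maximum norm, uniformly in $\theta$ and $\varepsilon$. Choose $w^*$ accurately enough for this bound, and add to it the correction (9) for $R=X-\Pi(w^*Y)$. For small $\varepsilon$ we obtain a slow localized function $w$ with

$$c_1\le w\le C,\qquad\Pi(wY)=X.$$

Define moderate functions $a$ and $h$ by

$$a(\theta)=\frac1{w(\theta,\Phi(\theta))},\qquad\mathcal F_\gamma h=(wY-X)(\cdot,\Phi)=\sum_{\mathbf j\text{ mixed}}h_{\mathbf j}\,e^{\mathrm i\,\mathbf j\cdot\Phi}.\tag{14}$$

For every $N$, the functions $|\mathbf j|^Nh_{\mathbf j}$ are slow, uniformly in $\mathbf j$. The coefficient $h_{\mathbf j}$ is supported in $\mathcal U_i$ whenever $j_i\ne0$.

*Step 5: The mixed waves avoid $\mathcal C$.* The terms of (14) with $|\mathbf j|_\infty>\varepsilon^{-1/2}$ have a sum that is negligible in every $C^K$.

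For any other mixed $\mathbf j$, let $i>l$ be the two largest indices with non-zero entries. Put $\tau=j_i\tau_i$ and $r=j_l\tau_l/\tau$, so that $\varepsilon^L\le|r|\le\varepsilon^{1/2}$. On $\operatorname{supp}h_{\mathbf j}$, the phase $\phi_{\mathbf j}=\mathbf j\cdot\Phi/\tau$ has uniformly bounded derivatives, and

$$\nabla\phi_{\mathbf j}=d_i+r\bigl(d_l+O(\varepsilon^{1/2})\bigr)+O(\rho).$$

By (12), this vector has distance at least $c_0\varepsilon^L/2$ from $\mathcal C$. Since $\rho=\varepsilon^{L+1}$, for small $\varepsilon$ it follows that

$$\operatorname{dist}(\nabla\phi_{\mathbf j},\mathbf R\omega)\ge\rho\qquad\text{whenever }\chi_0(\omega)\ne1.$$

Apply Assertion 6 and sum over $\mathbf j$. Part (i) shows that $(1-\chi_0)h$ is uniformly negligible. Since this function is moderate, interpolation makes it negligible in every $C^K$. Part (ii) gives $|h|\le C\tau_1^{-\kappa_0}\le\mu$ on $\Sigma$.

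Finally, put

$$v=v^0+\chi_0h=\sum v_i+\chi_0(\mu+h).$$

Then $v\ge0$ and $v\lambda=0$. By (13) and (14), $\hat v=(wY)(\cdot,\Phi)=\hat\lambda/a$ up to uniformly negligible errors. Thus $v,\lambda,a$ form an approximate solution. ∎

## 6. Statement of the main theorem

**Theorem:** *Let $m\in\{3,4,5\}$, and let $\gamma$ be a non-integer with $2-\frac m2<\gamma<3-\frac m2$. Then there are $n$, $A$, $c$ and continuous boundary data $b$ such that the unique solution $x$ of* (P) *has the following properties.*

(a) *It is homogeneous of degree $\gamma$ and continuous on $\overline\Omega\setminus\{0\}$. For $m=3$ it is of class $C^1$ there.*

(b) *Its multiplier $\lambda$ is non-zero and homogeneous of degree $\gamma-2$.*

*Consequently, in every neighbourhood of the origin, $\lambda\notin L^q$ for $q\ge m/(2-\gamma)$, the optimal control is essentially unbounded if $\gamma<1$, and the optimal state is unbounded if $\gamma<0$.*

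**Proof:** Assertions 8 and 3 provide $a^*$ and $v^*$ satisfying (6). Since $a^*>0$ and $v^*\ne0$, we have $\lambda^*:=T_{a^*}v^*\ne0$. Take $n$, $A$, $c$ and $x$ from Assertion 2. Then $c^{\mathsf T}x\ge0$, and $x\in W^{1,2}(\Omega,\mathbf R^n)$ because $\gamma>1-\frac m2$.

Let $\tilde x$ be a competitor with the same boundary values, and let $0\le\chi\in C_c^\infty(0,1)$. In polar coordinates, (6) gives

$$\int_\Omega\bigl\langle A\nabla x,\nabla\bigl(\chi(|t|)(\tilde x-x)\bigr)\bigr\rangle\,dt=\int_0^1\chi(s)\,s^{\gamma+m-3}\,\langle\lambda^*,c^{\mathsf T}\tilde x(s\,\cdot)\rangle\,ds\ge0.$$

Hardy's inequalities at the origin and at $\partial\Omega$ allow us to let $\chi\to1$. Hence $x$ is optimal, and its multiplier is the homogeneous extension of $\lambda^*$. This proves (b).

By Assertion 1 and homogeneity, $b=x|_\Sigma$ belongs to $W^{2,q}(\Sigma)$ for some $q>2$. Since $\dim\Sigma\le4$, Sobolev embedding gives (a). The final statements follow from homogeneity. ∎

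**Corollary:** *For every $m\ge3$ and every $q>2$ there is a problem* (P) *with continuous boundary data whose multiplier is not in $L^q_{\rm loc}$ and whose optimal control is not locally bounded. For every $m\ge5$ there is a problem* (P) *whose optimal state is not locally bounded, the boundary data being a $W^{1,2}$ trace if $m\ge6$.*

**Proof:** For the first statement use the Theorem with $m=3$ and $\gamma$ close to $\frac12$. For the second use $m=5$ and $\gamma<0$. In higher dimensions let $x$ be independent of the additional variables, and let $A$ act as the identity on the additional columns. Then (1) persists, and $x$ is optimal by Assertion 1. ∎

**Remark 1:** For $m=3$ and $1<\gamma<\frac32$ we have $x\in C^1(\overline\Omega)$. The pair $(x,\nabla x)$ is then admissible in the sense of [15] and is the unique global minimizer. Yet the sufficiency theorem of [15] cannot be applied to it, because a piecewise $C^1$ costate would make $\lambda$ bounded.

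For $m=3$ and $\frac12<\gamma<1$, problem (P) has no strong local minimum among piecewise $C^1$ states, although $b\in C^1$. Indeed, every such state has a larger cost than $x$. Cutting off $x$ near the origin gives admissible $C^1$ states whose costs tend to that of $x$, and convexity then excludes local minima.

**Remark 2:** The number $n$ and the operator $A$ depend on $\gamma$, and the proof gives no useful bound for either. For $m=2$ the cones in Step 2 overlap, so the construction fails. Whether the multiplier of a single restriction is then locally integrable to a fixed power $q>2$ is not decided here.
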